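# Commuting Multipliers and Local Convergence of Order √2 in a Feasible Direction Algorithm for Second-Order Cone Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The feasible direction algorithm of Canelas, Carrasco and López solves Newton-like systems in which the multiplier must operator commute with the constraint value. We ask how fast it can converge under this requirement. We consider nondegenerate, strictly complementary solutions that satisfy the second-order sufficient condition with a positive semidefinite Hessian of the Lagrangian. We give a commuting updating rule which, from nearby starting points not too close to the boundary, takes unit steps and converges with R-order $\sqrt2$. This order is optimal in the worst case when a cone of dimension at least three is active at its vertex with a multiplier off its axis. Indeed, take any analytic problem of this kind and any deterministic commuting rule that reads the data only at the iterates. Then an arbitrarily small $C^2$ change of variables excludes a higher order, as long as the linear systems stay well conditioned. Order 2 is attained locally if there is no such cone, or if commutation is dropped. The original updating rule can converge only linearly on an open set of starting points, even with the exact Hessian.

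**Keywords:** Feasible direction, second-order cone programming, operator commutation, order of convergence, lower bound.

## 1 Introduction

We study the local solution of the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad g^j(x)\in\mathcal K^{m_j},\quad j=1,\dots,J, \tag{NSOCP}$$

where $f$ and $g^j$ are twice continuously differentiable, $\mathcal K^m=\{(v_0,\bar v)\in\mathbb R\times\mathbb R^{m-1}:\|\bar v\|\le v_0\}$ and $\mathcal K^1=\mathbb R_+$.

Canelas, Carrasco and López [4] extended Herskovits' algorithm FDIPA [9] to this problem. Their iterates are strictly feasible, decrease $f$, and accumulate only at stationary points. To obtain descent from the Newton equations, they require the multiplier $y^k$ to operator commute with $g(x^k)$. This is automatic in nonlinear programming. For a second-order cone it leaves only two free numbers in the multiplier. No rate of convergence is given in [4], and the effect of commutation on the rate does not seem to have been examined.

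Fast local convergence is known for methods that allow infeasible iterates [7, 10, 11]. In nonlinear programming, feasible descent methods achieve it by a second-order correction of the step [2, 14]. The closest results concern semidefinite programming, where primal-dual methods often rescale the two variables so that they commute. Kojima, Shida and Shindoh [12] used additional centering to make such a method superlinear. Yamashita and Yabe [16] proved superlinear convergence without scaling and two-step superlinear convergence with it. Those works concern a different iteration and do not determine a best possible order.

Call a cone *skew* at a solution if its dimension is at least three, its constraint value is the vertex, and its multiplier is off the axis. For solutions that satisfy Assumption 2.1 below, we prove the following.

1. A commuting rule attains R-order $\sqrt2$ from nearby starting points that approach the solution nontangentially. Order 2 is attained if no cone is skew, or if commutation is dropped (Theorem 3.4). Only the choice of multiplier and Hessian approximation changes. The search direction formulas and line search are those of [4].
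2. If a cone is skew, no deterministic commuting rule that reads the data only at the iterates and keeps the systems well conditioned has a higher worst-case order on $C^2$ problems (Theorem 3.6).
3. The rule implemented in [4] can be linear even for the projection of a point onto a cone (Proposition 4.1).

Section 2 fixes the notation and assumptions. Section 3 proves the upper and lower bounds, Section 4 treats the implemented rule, and Section 5 discusses what remains open.

## 2 Preliminaries

Put $\mathcal K=\prod_j\mathcal K^{m_j}$, $g=(g^1,\dots,g^J)$ and $L(x,y)=f(x)-\langle y,g(x)\rangle$. The Jacobian of $g$ is $\nabla g$. Algebraic operations act block by block, and we omit $j$ when working within one block. The letters $c,C$ denote positive constants that may change, and $a\asymp b$ means $cb\le a\le Cb$. The closed ball with center $x$ and radius $r$ is $\mathbb B(x,r)$.

### 2.1 Algebra preliminaries

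We refer to [1] for the following facts. The Jordan product is
$$z\circ v=\operatorname{Arw}(z)v=(\langle z,v\rangle,\ z_0\bar v+v_0\bar z),$$
with unit $e=(1,0)$. The spectral values $\lambda_\pm(z)=z_0\pm\|\bar z\|$ are Lipschitz functions of $z$. The matrix $\operatorname{Arw}(z)$ is positive semidefinite exactly when $z$ lies in the cone.

The *frame* of $z$ is $u_\pm=\frac12(1,\pm\omega)$, where $\omega$ is a unit vector with $\bar z=\|\bar z\|\omega$. Every $v$ decomposes as

$$v=v_-u_-+v_+u_++(0,v_\perp),\qquad v_\pm=v_0\pm\langle\bar v,\omega\rangle,\qquad v_\perp=\bar v-\langle\bar v,\omega\rangle\omega .$$

Components always refer to the frame of the current constraint value $z$. Thus $z_\pm=\lambda_\pm(z)$, and

$$z^{-1}=u_-/z_-+u_+/z_+,\qquad 2\langle z,v\rangle=z_-v_-+z_+v_+ .$$

The matrix $\operatorname{Arw}(z)$ multiplies $v_-,v_+,v_\perp$ by $z_-,z_+,z_0$, respectively. Where $\bar z\ne0$, the function $\lambda_-$ is smooth, with derivative $h\mapsto h_-$.

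The vectors $y$ and $z$ *commute* if their arrow matrices do. This means $y_\perp=0$, with $\omega$ suitably chosen when $\bar z=0$. In a scalar block we set $u_\pm=\frac12$, $v_\pm=v$ and $v_\perp=0$.

### 2.2 Regular solutions

Let $x^*$ be a KKT point with multiplier $s\neq0$. That is, $\nabla_xL(x^*,s)=0$, $g(x^*)\circ s=0$ and $g(x^*),s\in\mathcal K$. Write $G=\nabla g(x^*)$ and $H=\nabla_x^2L(x^*,s)$. The following is assumed throughout.

**Assumption 2.1.**

*(a) If $G^\top v=0$ and $g(x^*)\circ v=0$, then $v=0$.*

*(b) $g(x^*)+s\in\operatorname{int}\mathcal K$.*

*(c) $H\succeq0$ and $H+G^\top\operatorname{Arw}(s)G\succ0$.*

*(d) $\nabla_x^2L(x,s)=H+O(\|x-x^*\|)$.*

Conditions (a) and (b) are nondegeneracy and strict complementarity. Given $H\succeq0$, condition (c) is the second-order sufficient condition [3]. It allows linear programs over $\mathcal K$, for which $H=0$. Condition (d) holds if the second derivatives are Lipschitz.

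A block is a *vertex* block if $g^j(x^*)=0$, *inactive* if $g^j(x^*)$ is interior, and a *boundary* block otherwise. Vertex and boundary blocks are *active*. A vertex block is *skew* if $m_j\ge3$ and $\bar s^j\ne0$. For strictly feasible $x$, define

$$E(x)=\|x-x^*\|,\qquad \ell(x)=\min_j\lambda_-(g^j(x)).$$

Near $x^*$, every active block has $z_-=O(E)$ and, by (b), $s_-\ge c$. Some block is active because $s\ne0$, so $\ell=O(E)$. We also have

$$s_\perp=O(E)\quad\text{in every block that is not skew.} \tag{2.1}$$

Indeed, the frame of a boundary block is a Lipschitz function of $x$, and $s$ commutes with $g(x^*)$. In the remaining cases $s_\perp=0$.

The matrix of the algorithm is

$$M(x,y,B)=\begin{pmatrix}B&-\nabla g(x)^\top\\ \operatorname{Arw}(y)\nabla g(x)&\operatorname{Arw}(g(x))\end{pmatrix}.$$

The next lemma adapts [4, Lemma 3.4] to multipliers on the boundary of $\mathcal K$.

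**Lemma 2.1.** *If $y\in\mathcal K$ commutes with $z=g(x^*)$ and $y+z\in\operatorname{int}\mathcal K$, then $M(x^*,y,H)$ is nonsingular.*

*Proof.* Let $(d,v)$ lie in the kernel and put $h=Gd$. In a common orthonormal eigenbasis of the two arrow matrices, the second equation reads $a_ih_i+b_iv_i=0$, where $a_i,b_i\ge0$ and $a_i+b_i>0$. Hence $h_iv_i\le0$ for every $i$.

The first equation gives $\langle h,v\rangle=d^\top Hd\ge0$. So $d^\top Hd=0$ and all $h_iv_i$ vanish, which yields $y\circ h=z\circ v=0$. In each of the three types of block, $y-cs$ lies in the cone for small $c>0$. Therefore $h^\top\operatorname{Arw}(s)h=0$. Now (c) gives $d=0$, and (a) gives $v=0$. □

As in [7], we estimate the multiplier by least squares. Let $F(x,v)=(\nabla_xL(x,v),\,g(x)\circ v)$, let $\hat s(x)$ minimize $\|F(x,\cdot)\|$, and let $\pi(x)$ be the minimum value. Define the commuting vector $p(x)$ by

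$$p_\pm=\max\{\hat s_\pm,\pi\},\qquad p_\perp=0.$$

Finally, let $\hat B(x)=\nabla_x^2L(x,\hat s)+\beta I$, where $\beta\ge0$ is the least number for which $\hat B(x)\succeq\pi I$.

**Lemma 2.2.** *Near $x^*$ we have $\hat s=s+O(E)$, $\pi\asymp E$, $p_\pm=s_\pm+O(E)$ and $\hat B=H+O(E)$.*

*Proof.* By (a), the linear part of $F(x,\cdot)$ is uniformly injective. Since $F(x,s)=O(E)$, we get $\hat s-s=O(E)$. Then
$$F(x,\hat s)=M(x^*,s,H)(x-x^*,\hat s-s)+O(E^2),$$
and Lemma 2.1 gives $\pi\asymp E$. The last two estimates follow from $s_\pm\ge0$, $H\succeq0$ and (d). □

## 3 Order of convergence of the feasible direction algorithm

### 3.1 The Newton-like iteration

Fix $\xi,\eta,\nu\in(0,1)$ and $\varphi>0$. Given a strictly feasible $x$, a multiplier $y\in\operatorname{int}\mathcal K$ and a matrix $B\succ0$, an iteration of [4] is as follows.

**Step 1.** With $M=M(x,y,B)$, solve
$$M(d_a,y_a)=(-\nabla f(x),0),\qquad M(d_b,y_b)=(0,y).$$
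Stop if $d_a=0$. Otherwise put $d=d_a+\rho d_b$, where $\rho$ is the largest number in $(0,\varphi\|d_a\|^2]$ with $\nabla f(x)^\top d\le\xi\nabla f(x)^\top d_a$.

**Step 2.** Move to $x'=x+td$, where $t$ is the first of $1,\nu,\nu^2,\dots$ such that
$$g(x')\in\operatorname{int}\mathcal K,\qquad f(x')\le f(x)+\eta t\nabla f(x)^\top d .$$

**Step 3.** Choose the next $y$ and $B$.

If $y$ commutes with $g(x)$, then $M$ is nonsingular and a nonzero $d_a$ is a descent direction [4], so the iteration is well defined. When we use a noncommuting $y$, we will verify both facts.

A run is *well conditioned* if $y^k$, $B^k$ and $M(x^k,y^k,B^k)^{-1}$ are bounded. In [4, Assumptions 3.5 and 3.6], the spectra of $B^k$ and $y^k$ are confined to compact subsets of $(0,\infty)$. By [4, Lemma 3.4] and compactness, such a run is well conditioned if it converges to $x^*$. We write $E_k=E(x^k)$, and similarly $\ell_k$ and $\pi_k$.

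**Lemma 3.1.** *Let $x$ be near $x^*$, and let $y$, $B$ and $M^{-1}$ be bounded. Put $z=g(x)$ and $h=\nabla g(x)d_a$. Then, for $t\in[0,1]$,*

$$d_a=O(E),\quad y_a=s+O(E),\quad d=d_a+O(E^2),\quad g(x+td)=z+th+O(E^2). \tag{3.1}$$

*If $y$ commutes with $z$, then also*

$$h_\pm=-\frac{z_\pm}{y_\pm}(y_a)_\pm,\qquad h_\perp=-\frac{z_0}{y_0}(y_a)_\perp,\qquad \nabla f(x)^\top d_a\le-c\,\ell(x). \tag{3.2}$$

*Proof.* We have $M(d_a,y_a-s)=-F(x,s)=O(E)$. Moreover $d_b=O(1)$ and $\rho=O(E^2)$. This proves (3.1).

The formulas for $h$ are the components of $y\circ h+z\circ y_a=0$. They show that each component makes a nonpositive contribution to $\langle y_a,h\rangle$. Keeping one component of one active block, we obtain
$$\nabla f(x)^\top d_a=\langle y_a,h\rangle-d_a^\top Bd_a\le-\frac{z_-}{2y_-}(y_a)_-^2\le-c\,\ell(x).\qquad\square$$

If $\nabla f(x)^\top d_a\le-c\ell$ and $E^2=o(\ell)$, then the Armijo inequality holds for every $t\in(0,1]$, because

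$$f(x+td)-f(x)-\eta t\nabla f(x)^\top d\le t\big[(1-\eta)\xi\nabla f(x)^\top d_a+O(E^2)\big]<0. \tag{3.3}$$

### 3.2 An updating rule of order √2

Near $x^*$, the test $z_+\le\sqrt\pi$ selects exactly the vertex blocks (compare [6]). The following rules therefore need no knowledge of the solution. In each of them $z$, $p$ and $\hat s$ are evaluated at $x^k$, $B^k=\hat B(x^k)$, and $\mu_k=\pi_k^2\log(1/\pi_k)$.

**Rule A.** For even $k$ (*aligning step*), take $y^k=2\langle z,p\rangle z^{-1}$ in each vertex block and $y^k=2p$ in the other blocks. For odd $k$ (*reducing step*), take $y^k=p+\mu_{k-1}z^{-1}$.

**Rule B.** For every $k$, take $y^k=p+\mu_kz^{-1}$.

**Rule C.** Proceed as in Rule B, but replace $p$ by $\hat s$ in the vertex blocks.

Rules A and B give commuting multipliers, and Rule C in general does not. Unlike [4], we let spectral values of $y^k$ tend to zero outside the vertex blocks, and likewise eigenvalues of $B^k$ when $H$ is singular.

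The alternation in Rule A resembles the acceleration of affine scaling by Tsuchiya and Monteiro [15]. Keeping a barrier parameter above the squared residual, so that unit steps are feasible, is familiar from primal-dual methods [8].

The first lemma shows that one aligning step makes the frames of $z$ and $s$ almost agree, whatever the angle between them was.

**Lemma 3.2.** *Fix $\gamma'>0$. Suppose that $E=E(x)$ is small enough, that $\ell(x)\ge E^{5/4}$, and that $z_-\ge\gamma'z_+$ in the vertex blocks. Then the aligning step has $t=1$, and*
$$E(x')\le CE,\qquad \ell(x')\ge c\,\ell(x).$$
*In each vertex block, $\|z'\|\,\|s_\perp\|\le CE^2$, where $z'=g(x')$ and $s_\perp$ refers to the frame of $z'$.*

*Proof.* In a vertex block put $\tau=z_-p_-+z_+p_+$. Then $y_\pm=\tau/z_\pm\in[p_\pm,C]$. Thus, in all blocks, $y$ is bounded and $\lambda_-(y+z)\ge c$. By Lemma 2.1 and compactness, $M^{-1}$ is bounded, so Lemma 3.1 applies.

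In a vertex block let $\alpha=z_-z_+/\tau\asymp z_-$. Since $y_0=(y_-+y_+)/2$, we have $z_0/y_0=\alpha$. By (3.2) and Lemma 2.2,

$$(z+h)_\pm=\frac{z_\pm}{\tau}\big(\tau-z_\pm(y_a)_\pm\big)=\alpha s_\mp+O(E^2),\qquad (z+h)_\perp=-\alpha s_\perp+O(E^2).$$

The leading terms are the components of $\alpha(s_0,-\bar s)$. Hence

$$g(x+d)=\alpha(s_0,-\bar s)+O(E^2). \tag{3.4}$$

The vector $(s_0,-\bar s)$ is interior and $E^2=o(\alpha)$, so both spectral values of $g(x+d)$ are comparable to $\alpha$. Taking the $\perp$ component of (3.4) in the frame of $g(x+d)$ gives $\alpha s_\perp=O(E^2)$.

In a boundary block,
$$\lambda_-(g(x+d))=z_-+h_-+O(E^2)=z_-/2+O(E^2).$$
Inactive blocks stay away from the boundary. Thus $\ell(x+d)\ge c\,\ell(x)$, and (3.3) gives $t=1$. Finally, $E(x')\le CE$ by (3.1). □

**Lemma 3.3.** *Let $\varepsilon$ be small enough, and suppose that, with fixed constants,*
$$E(x)=O(\varepsilon),\qquad \ell=\ell(x)\ge c\,\varepsilon^{5/4},\qquad \mu\asymp\varepsilon^2\log(1/\varepsilon).$$
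*Take $B=\hat B(x)$ and $y=q+\mu z^{-1}$, where $\|z\|\,\|q-s\|=O(\varepsilon^2)$ in each vertex block and $q=p$ in the other blocks. Then the iteration is well defined, $t=1$, and*
$$E(x')\le C\mu\varepsilon/\ell,\qquad \ell(x')\ge c\mu .$$
*In each vertex block, $g(x')=\mu(s^{-1}+o(1))$ as $\varepsilon\to0$.*

*Proof.* In the vertex blocks $q-s=O(\varepsilon^2/\ell)$. Elsewhere $q-s=O(\varepsilon)$, by (2.1) and Lemma 2.2. Since $\ell=O(\varepsilon)$, it follows that $y-s=O(\mu/\ell)=o(1)$. Hence $y$ is interior in the vertex blocks, and it is interior in the others by construction. Also, $M$ is close to the nonsingular matrix $M(x^*,s,H)$.

Let $\Delta=x-x^*$. We have $z\circ s=s\circ\nabla g(x)\Delta+O(\varepsilon^2)$, and so

$$M\begin{pmatrix}\Delta+d_a\\ y_a-s\end{pmatrix}=\begin{pmatrix}B\Delta-\nabla_xL(x,s)\\ y\circ\nabla g(x)\Delta-z\circ s\end{pmatrix}=\begin{pmatrix}0\\ (y-s)\circ\nabla g(x)\Delta\end{pmatrix}+O(\varepsilon^2).$$

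Therefore $\|x+d_a-x^*\|=O(\mu\varepsilon/\ell)=o(\ell)$. On the other hand,
$$f(x)-f(x^*)=\langle s,z\rangle+O(\varepsilon^2)\ge c\ell .$$
It follows that $\nabla f(x)^\top d_a=f(x+d_a)-f(x)+O(\varepsilon^2)\le-c\ell$. Thus $\rho$ is well defined, (3.1) and (3.3) hold, and $E(x+d)=O(\mu\varepsilon/\ell)$.

It remains to prove feasibility. In every active block,
$$y\circ(z+h)=z\circ(y-y_a)=\mu e+z\circ(q-y_a).$$
In a vertex block the last term is $O(\varepsilon^2)$, so
$$g(x+d)=\mu y^{-1}+O(\varepsilon^2)=\mu(s^{-1}+o(1)).$$
In a boundary block $y$ commutes with $z$, and the identity gives $y_-(z_-+h_-)=\mu+O(\varepsilon^2)$. Hence $\lambda_-(g(x+d))\asymp\mu$. Inactive blocks again stay away from the boundary, so $t=1$. □

**Theorem 3.4.** *(Local convergence) Under Assumption 2.1, for every $\gamma>0$ there is $r>0$ with the following property. Suppose that $0<E(x^0)\le r$ and $\ell(x^0)\ge\gamma E(x^0)$. Then, for some $c>0$ and all $k$:*

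*(a) Rule A gives $E_k\le\exp(-c\,2^{k/2})$.*

*(b) Rule B gives $E_k\le\exp(-c\,2^k)$, provided that no block is skew.*

*(c) Rule C gives $E_k\le\exp(-c\,2^k)$.*

*In each case the run is well conditioned and every step size is 1.*

*Proof.* (a) Choose $\gamma'>0$, depending only on $\gamma$ and the problem, so that every vertex block has $z_-\ge\gamma'z_+$ at $x^0$ and $\gamma'<\lambda_-(s)/\lambda_+(s)$. Put $\Gamma_k=E_k/\ell_k$.

We claim that at every even $k$ we have $E_k\le r$, $\Gamma_k\le E_k^{-1/4}$, and $z_-\ge\gamma'z_+$ in the vertex blocks. For small $r$ this holds at $k=0$. If it holds at $k$, then Lemma 3.2 applies to $x^k$. Its conclusions and Lemma 2.2 allow us to apply Lemma 3.3 to $x^{k+1}$, with $\varepsilon=E_k$ and $q=p$. We obtain

$$E_{k+1}\le CE_k,\qquad E_{k+2}\le C\,\Gamma_kE_k^2\log(1/E_k),\qquad \Gamma_{k+2}\le C\,\Gamma_k. \tag{3.5}$$

For small $r$, this gives $E_{k+2}\le E_k^{3/2}$ and $\Gamma_{k+2}\le CE_k^{-1/4}\le E_{k+2}^{-1/4}$. The condition on the vertex blocks follows from the last assertion of Lemma 3.3. This proves the claim.

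Let $\Lambda_i=\log(1/E_{2i})$, so that $\Lambda_i\ge(3/2)^i\Lambda_0$. By (3.5), $\Gamma_{2i}\le C^i/\gamma$, and
$$\Lambda_{i+1}\ge2\Lambda_i\left(1-\frac{\log\Lambda_i+C(i+1)}{2\Lambda_i}\right).$$
The fractions are summable. Hence $\Lambda_i\ge c\,2^i$. The first inequality in (3.5) handles the odd indices.

(b), (c) In both cases $q-s=O(E)$ in every block, by (2.1) and Lemma 2.2. Lemma 3.3 therefore applies directly to $x^k$, with $\varepsilon=E_k$. The preceding argument goes through with one step in place of two. □

### 3.3 A lower bound for commuting rules

Rule A spends every second iteration on alignment. We now show that this cannot be avoided in the worst case. Suppose that block $j$ is skew. Since $m_j\ge3$, there is a unit vector $b\perp\bar s^j$. Put

$$\theta(x)=\langle\bar g^j(x),b\rangle .$$

This function vanishes when $g^j(x)$ commutes with $s^j$. The next lemma shows that its size limits the accuracy of the following iterate.

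**Lemma 3.5.** *If a well conditioned run with commuting multipliers converges to $x^*$, then for all large $k$,*
$$|\theta(x^k)|\le C(E_{k+1}+E_k^2).$$

*Proof.* We work in block $j$, where $z=O(E_k)$. The corresponding rows of $M$ consist of $\operatorname{Arw}(y)\nabla g^j$, $\operatorname{Arw}(z)$ and zeros. Since $M^{-1}$ is bounded and $z\to0$, the matrix $\operatorname{Arw}(y)^{-1}$ is bounded. Hence $\|h\|\le C_1\|z\|$ for some $C_1$. By (3.1),
$$z+th=O(E_{k+1}+E_k^2).$$

If $t\le1/(2C_1)$, then $|\theta(x^k)|\le\|z\|\le2\|z+th\|$, and we are done. Otherwise, take the $\perp$ component. By (3.1), (3.2) and the boundedness of $y$, we get $z_0\|s_\perp\|=O(E_{k+1}+E_k^2)$. Finally,
$$\|\bar s\|\,|\theta(x^k)|\le\|\bar s\|\,\|\bar z\|\sin\angle(\omega,\bar s)=\|\bar z\|\,\|s_\perp\|\le z_0\|s_\perp\|.\qquad\square$$

A *commuting rule* is a map with the following input and output. It receives $x^0,\dots,x^k$ and the germs of the objective and constraints at these points. It returns $B^k\succ0$ and $y^k\in\operatorname{int}\mathcal K$ commuting with the constraint value at $x^k$.

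Such a rule may use unlimited memory and all available derivatives. It does not read the data at trial points rejected by the line search. Rules A and B and the rules of [4, Section 4.1] are of this kind.

**Theorem 3.6.** *(Lower bound) Suppose that Assumption 2.1 holds, that $f$ and $g$ are real analytic near $x^*$, and that some block is skew. Fix a commuting rule, a strictly feasible $x^0$ and $\delta>0$. There is a $C^2$ diffeomorphism $\Phi$ of $\mathbb R^n$, equal to the identity near $x^0$ and with $\|\Phi-\mathrm{id}\|_{C^2}\le\delta$, such that:*

*(a) The problem with data $(f\circ\Phi,\,g\circ\Phi)$ satisfies Assumption 2.1 at $x^\sharp=\Phi^{-1}(x^*)$, with the same multiplier $s$.*

*(b) If the run from $x^0$ on this problem is well conditioned and converges to $x^\sharp$, then for some $C$ and all $k$,*
$$\|x^k-x^\sharp\|\ge\exp(-C\,2^{k/2}).$$

*Proof.* Part (a) holds for every $C^2$ diffeomorphism. With $D=\nabla\Phi(x^\sharp)$, the matrices $G$ and $H$ become $GD$ and $D^\top HD$, which preserves conditions (a)–(c) of Assumption 2.1. The new Hessian of the Lagrangian is
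$$\nabla\Phi^\top\,\nabla_x^2L(\Phi,s)\,\nabla\Phi+\sum_i\partial_{x_i}L(\Phi,s)\,\nabla^2\Phi_i .$$
Since $\nabla_xL(\Phi(x),s)=O(\|x-x^\sharp\|)$, condition (d) is preserved too.

For (b) we use a resisting oracle, in the manner of [13]. We construct $\Phi(x)=x+\psi(x)v$ while the algorithm runs, changing the scalar function $\psi$ only in balls that the iterates have not entered.

*Constants.* By nondegeneracy $\nabla g^j(x^*)$ is onto, so $\nabla\theta(x^*)\ne0$. Let $v$ be the unit vector in this direction. Choose $0<r_0\le\min\{1,\|x^0-x^*\|\}$ so that, on a neighborhood of $\mathbb B(x^*,2r_0)$, the data are analytic and $\partial_v\theta\ge\beta>0$.

There is an integer $N_1$ such that, for every segment in this ball and every $\phi\in\mathbb R$, the part of the segment where $f\le\phi$ and $g\in\operatorname{int}\mathcal K$ has at most $N_1$ components. This holds because the fibers of a set definable from restricted analytic functions have a uniformly bounded number of connected components [5]. For polynomial data it follows by counting roots.

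Choose an integer $N$ with $\nu^{-N}>3$, and put
$$\kappa=\frac1{2N(2N_1+1)+2},\qquad \delta_k=\delta_0\kappa^k,\qquad 0<\delta_0\le2^{-N-3}.$$
Let $\chi:\mathbb R^n\to[0,1]$ be smooth, equal to 1 on $\mathbb B(0,\frac12)$, and zero outside $\mathbb B(0,1)$.

*Induction hypothesis.* Stage $k$ consists of points $x^0,\dots,x^k$, a smooth function $\psi_k$, and numbers $a_k$ and $r_k>0$. Write
$$c_k=x^*-a_kv,\qquad w_k=\delta_kr_k^2,\qquad I_k=[a_k-w_k,\,a_k+w_k].$$
Call a $C^2$ function *$k$-compatible* if it equals $\psi_k$ outside $\mathbb B(c_k,r_k/2)$ and takes values in $I_k$ on that ball. We require:

(i) $\psi_k=a_k$ on $\mathbb B(c_k,r_k)$, and none of $x^0,\dots,x^k$ lies in the interior of this ball.

(ii) For every $k$-compatible $\psi$, the run begins with $x^0,\dots,x^k$.

Both conditions hold for $k=0$ with $\psi_0=0$ and $a_0=0$.

*Induction step.* All $k$-compatible functions have the same germs at the iterates, so they produce the same direction $d^k$. If the algorithm stops, take $\psi=\psi_k$, and there is nothing to prove.

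Otherwise consider the trial points $x^k+\nu^ld^k$, $l\ge0$. For those in $\mathbb B(c_k,r_k/2)$, the distances from $x^k$ differ by a factor of at most 3, by (i). There are thus at most $N$ of them. Hence, for some $R\in\{2^{-1}r_k,\dots,2^{-N-1}r_k\}$, the shell $R/2<\|x-c_k\|\le R$ contains no trial point. Call the trial points in $\mathbb B(c_k,R/2)$ *inner* and the others *outer*.

Whether an inner point $x$ passes the test of Step 2 depends only on $a=\psi(x)\in I_k$. The outcome changes at no more than $2N_1$ values of $a$, and $\theta(x+av)$ vanishes for at most one value. Remove all these values, for all inner points. What remains of $I_k$ contains an open interval of length $4\kappa w_k$. Let $a_{k+1}$ be its midpoint. For $|a-a_{k+1}|\le\kappa w_k$, the outcome of the test at each inner point $x$ is constant, and

$$|\theta(x+av)|\ge\beta\kappa w_k. \tag{3.6}$$

Define
$$\psi_{k+1}=\psi_k+(a_{k+1}-a_k)\,\chi\big((\cdot-c_k)/R\big).$$
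Let $x^{k+1}$ be the point accepted for $\psi_{k+1}$, and put
$$r_{k+1}=\min\{R/4,\ \|x^{k+1}-c_{k+1}\|\}.$$

Since $\|c_{k+1}-c_k\|\le w_k\le R/4$, we have $\mathbb B(c_{k+1},r_{k+1})\subset\mathbb B(c_k,R/2)$. This proves (i). Also $r_{k+1}>0$, because $x^{k+1}$ is strictly feasible while $c_{k+1}$ is mapped to $x^*$.

Since $w_{k+1}\le\kappa w_k$, every $(k+1)$-compatible function is $k$-compatible and gives the same outcomes as $\psi_{k+1}$ at the inner points. At the outer points it equals $\psi_k$. This proves (ii).

*The limit.* We have $\|\psi_{k+1}-\psi_k\|_{C^2}\le Cw_k/R^2\le C\delta_k$. Thus $\psi_k$ converges in $C^2$ to a function $\psi$ of norm $O(\delta_0)$ that is $k$-compatible for every $k$. For small $\delta_0$, the map $\Phi$ is a diffeomorphism within $\delta$ of the identity, and its run is $\{x^k\}$.

Moreover, $x^\sharp=\lim c_i$ lies in each ball $\mathbb B(c_k,R/2)$ used above. Now write $E_k=\|x^k-x^\sharp\|$. By (i), $E_k$ is within a factor of 2 of $\|x^k-c_k\|$. Therefore

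$$E_k\ge r_k/2,\qquad r_{k+1}\ge c\min\{r_k,E_{k+1}\}. \tag{3.7}$$

*The rate.* If $x^{k+1}$ is outer, then $E_{k+1}\ge R/2\ge cr_k$. If it is inner, then (3.6) gives
$$cw_k\le|\theta(\Phi(x^{k+1}))|\le CE_{k+1}.$$
In the inner case we also apply Lemma 3.5 to the transformed problem at iteration $k+1$. Using $w_k\le r_k^2\le r_k$, we find in both cases that, for large $k$,

$$r_{k+1}\ge cw_k,\qquad \max\{E_{k+2},E_{k+1}^2\}\ge cw_k. \tag{3.8}$$

If the maximum is $E_{k+2}$, then (3.7) and (3.8) give $r_{k+2}\ge cw_k$. Otherwise they give $r_{k+1}^2\ge cw_k$, and hence $r_{k+2}\ge cw_{k+1}\ge c\,\delta_{k+1}w_k$. Either way,
$$r_{k+2}\ge c\,\delta_k\delta_{k+1}r_k^2 .$$
Thus $\log(1/r_{k+2})\le2\log(1/r_k)+C(k+1)$, so $\log(1/r_k)=O(2^{k/2})$. The result follows from (3.7). □

**Remark 3.7.** The constants in Theorem 3.4 depend on the problem only through $g(x^*)$, $s$, local bounds on two derivatives of the data, the constant in Assumption 2.1(d), and the inverse bounds from Lemma 2.1. These are uniform in $\Phi$ for small $\delta$. Consequently, if $x^0$ is a sufficiently close starting point as in Theorem 3.4, Rule C has order 2 on the transformed problem from that same point. The loss of order is therefore due to commutation.

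## 4 The implemented rule on a quadratic example

The implementation in [4, Section 4.1] projects the last multiplier estimate onto the new frame:

$$y^{k+1}_\pm=\max\{c^I,\min\{c^S,(y_a^k)_\pm\}\},\qquad y^{k+1}_\perp=0, \tag{4.1}$$

where $0<c^I<c^S$. We examine this rule on the problem

$$\min\ \tfrac12\|z+s\|^2\quad\text{s.t.}\quad z\in\mathcal K^m,\qquad m\ge3,\quad s\in\operatorname{int}\mathcal K^m,\quad\bar s\ne0. \tag{4.2}$$

The solution is $0$, with multiplier $s$. We take $B^k=I$. This is the exact Hessian, and it is also what the BFGS update produces from $B^0=I$.

**Proposition 4.1.** *For problem (4.2) with $B^k=I$, the following hold.*

*(a) Take any commuting multipliers with spectral values in $[c^I,c^S]$. If $z^k\to0$ Q-superlinearly, then $z^k$ commutes exactly with $s$ for all large $k$.*

*(b) Suppose that $c^I<\lambda_-(s)$, $\lambda_+(s)<c^S$ and $\|\bar s\|<(1-\nu)s_0$. Use (4.1), initialized with $y_a^{-1}=\nabla f(z^0)$. There is an open set of starting points, with $0$ in its closure, for which every step size is $\nu$ and*
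$$\|z^{k+1}\|/\|z^k\|\to1-\nu .$$

*Proof.* (a) Put $\hat y=y_a+\rho y_b$. Step 1 gives $\hat y=s+z+d$ and $y\circ d+z\circ\hat y=\rho y$. Hence $d_\perp=-z_0s_\perp/(z_0+y_0)$, and
$$\bar z^{k+1}=\alpha\omega-\beta s_\perp,\qquad \beta=\frac{tz_0}{z_0+y_0},$$
for some scalar $\alpha$.

Since $d=O(z_0)$, superlinear convergence keeps $t$ away from zero, so $\beta\asymp z_0$. It also forces $\alpha=o(z_0)$ and $s_\perp\to0$. Thus $|\langle\bar s,\omega\rangle|\to\|\bar s\|$. For every $b\perp\bar s$ and all large $k$,
$$|\langle\bar z^{k+1},b\rangle|=|\alpha+\beta\langle\bar s,\omega\rangle|\,|\langle\omega,b\rangle|\ge c\,|\langle\bar z^k,b\rangle| .$$
This contradicts superlinear convergence unless $\langle\bar z^k,b\rangle=0$.

(b) Put $\sigma=\|\bar s\|/s_0$ and $\omega_*=-\bar s/\|\bar s\|$. Write
$$z=\zeta\,(1,\ a\omega_*+w),\qquad w\perp\omega_* .$$
Fix $a_*\in(\sigma/(1-\nu),1)$, and let
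$$A(a)=1-\frac{\nu\sigma}{(1-\nu)a}.$$
We can choose $A_1,A_2$ with $1-\nu<A_1<A(a_*)<A_2<1$. For small $\varepsilon$, consider an iterate such that

$$|a-a_*|<2\varepsilon,\qquad \|w\|<\varepsilon,\qquad 0<\zeta<\varepsilon\|w\|, \tag{4.3}$$

and such that the preceding value of $\zeta$, if there is one, is at most $2\zeta/(1-\nu)$.

By (3.1), the bounds in (4.1) are inactive and $y_\pm=s_\pm+O(\zeta)$. Lemma 3.1 then gives
$$d=-z-\frac{\zeta}{s_0}(0,s_\perp)+O(\zeta^2),\qquad\text{where}\quad\frac{s_\perp}{s_0}=\frac\sigma a\,w+O(\|w\|^2).$$
The first coordinate of $z+d$ is $O(\zeta^2)$. Its remaining part has norm at least $c\zeta\|w\|\ge c\zeta^2/\varepsilon$. So the unit step is infeasible.

The point $z+\nu d$ has coordinates
$$\zeta'=(1-\nu)\zeta+O(\zeta^2),\qquad a'=a+O(\varepsilon\|w\|),\qquad w'=A(a)w+O(\varepsilon\|w\|).$$
It is strictly feasible because $a_*<1$, and it is accepted by (3.3). Furthermore,
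$$A_1\|w\|\le\|w'\|\le A_2\|w\|,\qquad \tfrac12(1-\nu)\zeta\le\zeta'\le A_1\zeta .$$
Hence the last two conditions in (4.3) persist, and the total variation of $a$ is $O(\varepsilon^2)$.

By induction, every starting point that satisfies (4.3) and $|a-a_*|<\varepsilon$ generates a run that stays in (4.3). Along this run $a$ converges, $w\to0$ and $\zeta'/\zeta\to1-\nu$, which proves the claim. □

For the parameters used in [4], namely $\nu=0.7$, $c^I=10^{-9}$ and $c^S=10^9$, the vector $s=(1,0.2,0)$ satisfies the hypotheses of (b). The error then shrinks by a factor tending to $0.3$. From the same starting points, when they are close enough to $0$, Rule A converges with order $\sqrt2$.

## 5 Concluding remarks

At a regular solution with a skew cone, commutation lowers the attainable local order from 2 to $\sqrt2$, in the worst-case sense of Theorem 3.6. To leading order, it doubles the number of iterations needed for high accuracy, compared with Rule C. Rule A attains this bound with strictly feasible, monotone iterates and no second-order correction.

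Two questions remain. First, Theorem 3.4 is local, and we have not shown how to steer an arbitrary run into its region of starting points. Second, Theorem 3.6 uses $C^2$ perturbations, in line with the Lipschitz gradient assumption of [4]. It does not exclude a higher order on smoother classes of problems, or for rules that exploit rejected trial points or ill-conditioned systems.
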